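\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \P {\mathbb{P}}
\def \e {\varepsilon}
\def \s {\sigma}
\def \one {\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title[Low rank approximation from random rows]
  {Low rank approximation from random rows: the exact sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many rows of a matrix $A$ one has to read in order to find a rank
$k$ projection $P$ with $\|A-AP\| \le \s_{k+1}(A)+\e\|A\|$ in the spectral norm.
Rudelson and Vershynin proved that $O(r\e^{-4}\log(r/\e))$ random rows suffice,
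where $r$ is the numerical rank of $A$. Later methods give $O(R\log R)$ with
$R=r/\e^2$. We determine the answer up to a factor $1+o(1)$ for $r \ge 2$ and
$2\le k=o(R)$. As $\e \to 0$, it is asymptotic to
$\frac R2(\sqrt{\log R}+\sqrt{\log k})^2$. Above the threshold, length-squared
sampling succeeds on every matrix. Below it, every algorithm fails on some
matrix, even if it chooses the rows adaptively. The main tool is a new large
deviation inequality for spectral projections of a sample covariance matrix,
whose dimensional factor counts only the large eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about learning the principal directions of a large matrix $A$ from
a few of its rows. There are two sides to this problem:
\begin{enumerate}
\item how many rows the standard sampling method needs;
\item whether another way of choosing or processing the rows needs fewer.
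\end{enumerate}
We find the first number asymptotically, including its leading constant, and we
show that the answer to the second question is negative.

\subsection{The spectral norm: a sharp threshold}

Let $A$ be a nonzero $m\times n$ matrix with singular values
$\s_1(A)\ge\s_2(A)\ge\cdots$ and spectral norm $\|A\|$. No matrix of rank $k$ is
closer to $A$ than $\s_{k+1}(A)$. We therefore look for an orthogonal projection
$P$ of rank at most $k$ such that
\begin{equation} \label{goal}
  \|A-AP\| \le \s_{k+1}(A)+\e\|A\|.
\end{equation}

The standard method is {\em length-squared sampling} \cite{FKV,DKM}. Draw $d$
rows independently, the row $A_j$ having probability $|A_j|^2/\|A\|_F^2$. Rescale
them to unit length, and call the resulting $d\times n$ matrix $\tilde A$. Let
$P_k$ project onto the span of the $k$ leading right singular vectors of
$\tilde A$, with ties broken arbitrarily.

Suppose that the {\em numerical rank} $\|A\|_F^2/\|A\|^2$ is at most $r$. The main
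theorem of Rudelson and Vershynin \cite[Theorem 1.1]{RV} says that $P_k$
satisfies \eqref{goal} for all $k$, with probability at least $1-2e^{-ct}$, once
\begin{equation} \label{RV}
  d \ge C\,\frac{rt}{\e^4}\log\frac{rt}{\e^4}, \qquad t>1.
\end{equation}

The exact sample complexity turns out to be governed by the Poisson rate function
$$
  h(x,y)=x\log(x/y)-x+y .
$$
For $0<\s<\tau$ and $\kappa\in[0,1]$, let $\xi$ be the unique point of
$[\s^2,\tau^2]$ at which $h(\xi,\tau^2)=\kappa\,h(\xi,\s^2)$, and put
\begin{equation} \label{J}
  J_\kappa(\s,\tau)=h(\xi,\s^2).
\end{equation}

\begin{theorem} \label{t: main}
  Fix $\e_0,\eta\in(0,1)$. Let $r\ge2$, $0<\e\le\e_0$, $R=r/\e^2$ and
  $2\le k\le R$. Set
  $$
    \kappa=\frac{\log k}{\log R}, \qquad d_*=\frac{r\log R}{J_\kappa(1-\e,1)} .
  $$

  (i) If $d\ge(1+\eta)d_*$, then for every matrix of numerical rank at most $r$
  the projection $P_k$ satisfies \eqref{goal} with probability at least
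  $1-CR^{-c}$. Here $C,c>0$ depend only on $\e_0$ and $\eta$.

  (ii) Let $R\to\infty$ and $k=o(R)$. Consider any randomized algorithm that
  knows the lengths of all rows, reads at most $(1-\eta)d_*$ rows chosen
  adaptively, and returns an orthogonal projection of rank at most $k$. Then there
  is a matrix of numerical rank at most $r$ on which it achieves \eqref{goal} with
  probability $o(1)$.

  (iii) One has
  $$
    d_*\le\frac R2\Big(\sqrt{\log R}+\sqrt{\log k}\Big)^2 ,
  $$
  and the ratio of the two sides tends to $1$ as $\e\to0$, uniformly in $r$ and $k$.
\end{theorem}

For example, if $k$ and $\e$ are fixed and $r\to\infty$, the estimate
$O(r\log r)$ of \cite{RV} becomes
$$
  d_*\sim\frac{r\log r}{-2\log(1-\e)-2\e+\e^2}.
$$

\begin{remark}[Earlier work]
  Better tools have appeared since \cite{RV}. The main result of Rudi, Canas and
  Rosasco \cite{RCR} bounds $\|A-AP_k\|$ by a constant multiple of
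  $\s_k(A)+\|A\|_F\sqrt{\log(d)/d}$. Cohen, Musco and Musco \cite[Theorem 5]{CMM}
  proved an additive-multiplicative spectral bound for ridge leverage sampling;
  see also \cite[Lemma 24]{MW}. Their argument, run with the ridge parameter
  $(\s_{k+1}(A)+\e\|A\|)^2$, applies to length-squared sampling and gives
  \eqref{goal} with $d=O(R\log R)$. We thus regard this order of magnitude as
  known. For the related problem of estimating eigenvalues from a principal
  submatrix, Menand, Waingarten and Woodruff \cite{MWW} recently found the sample
  complexity up to a constant factor.

  What is new in Theorem~\ref{t: main} is the sharp threshold: its constant, its
  dependence on $k$, and its validity for all algorithms that read rows. By
  part (ii), no further constant factor can be gained in this range of parameters.
\end{remark}

\begin{remark}[Spectral projections]
  If the rows of $A$ are multiples of coordinate vectors, our task amounts to
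  finding the $k$ largest atoms of a distribution. Thresholds of the shape in
  part (iii) are familiar from such support recovery problems \cite{BNST,GS}, and
  $J_1$ is the Chernoff--Hellinger divergence of \cite{AS}. The difficulty is to
  prove that general matrices are no worse. We do this by means of a large
  deviation inequality for spectral projections, Theorem~\ref{t: projections}.
\end{remark}

\subsection{All ranks at once}

One often chooses $k$ after seeing the sample. The following bound allows this,
and all its constants are explicit.

\begin{theorem} \label{t: all}
  For every nonzero $A$, every $d\ge1$ and $\delta\in(0,1)$, with probability at
  least $1-\delta$,
  $$
    \|A-AP_k\|\le\s_{k+1}(A)+\frac{\sqrt{2\log(d/\delta)}+3}{\sqrt d}\,\|A\|_F
    \qquad\text{for all } k.
  $$
\end{theorem}

Thus \eqref{RV} can be replaced by $d\ge(2+o(1))R(\log R+t)$ as $R\to\infty$,
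with failure probability $e^{-t}$.

\begin{remark}[Optimality]
  The constant $2$ under the square root cannot be decreased. This follows from
  parts (ii) and (iii) of Theorem~\ref{t: main}, with $\e\to0$ and
  $k=\lfloor R/\log R\rfloor$.
\end{remark}

\subsection{The span of the sample}

For small $k$, the sampled rows span a good subspace long before they tell us
which one it is.

\begin{corollary} \label{c: span}
  Let $A$ have numerical rank at most $r$, let $k\ge1$, and let
  $\e,\eta,\delta\in(0,1)$. If
  $$
    d\ge(1+\eta)\,\frac r{\e^2}\log\frac{C_\eta k}{\delta},
  $$
  then with probability at least $1-\delta$ the row space of $\tilde A$ contains a
  subspace of dimension at most $k$ whose orthogonal projection satisfies
  \eqref{goal}.
\end{corollary}

Here neither $r$ nor $\e$ appears inside the logarithm.

\section{Notation}

We write $|v|$ for the Euclidean norm of a vector and $\|A\|_F$ for the Frobenius
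norm of a matrix. The orthogonal projection onto a subspace $V$ is $P_V$. The
positive semidefinite order is denoted by $\preceq$, and in matrix expressions a
scalar stands for the corresponding multiple of $I$. Functions of a symmetric
matrix $H$, such as its positive part $H_+$ or the spectral projection
$\one_{\{H\le x\}}$, are defined by the spectral theorem.

Logarithms are natural. The function $h$ is nonnegative and homogeneous of degree
one, and $h(0,y)=y$. We shall use that
\begin{equation} \label{h}
  (\sqrt y-\sqrt x)^2\le h(x,y)\le y \qquad\text{for } 0\le x\le y;
\end{equation}
the first inequality comes from $\log u\le u-1$ with $u=\sqrt{y/x}$. Positive
constants that depend only on $\eta$ are denoted by $C_\eta,c_\eta$. Their values
may change from line to line.

\section{Large deviations for spectral projections} \label{s: projections}

In this section $y_1,\ldots,y_d$ are independent copies of a random vector
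$y\in\R^n$ with $|y|\le1$, and
$$
  S=\sum_{i=1}^d y_iy_i^T,\qquad M=\E S .
$$
We ask how large $M$ can be on the span of the eigenvectors of $S$ with small
eigenvalues.

\begin{theorem} \label{t: projections}
  Let $0\le x<\nu$ and $k\ge1$. Assume that $M$ has at most $k$ eigenvalues
  greater than $x$, and let $Q=\one_{\{S\le x\}}$. Then for every $\eta\in(0,1)$,
  $$
    \P\{\|QMQ\|>\nu\}\le C_\eta\,k\,\exp\big(-(1-\eta)h(x,\nu)\big).
  $$
\end{theorem}

\begin{remark}
  The matrix Chernoff method gives such a bound with $n$, or an intrinsic
  dimension of $M$, in place of $k$; see Lemma~\ref{l: Chernoff}. That leads only
  to the value of $d_*$ for $\kappa=1$, which is about four times too large when
  $k$ is bounded and $\e$ is small. For the $k$-th {\em eigenvalue} of $S$, a
  lower tail bound with the factor $k$ was proved by Gittens and Tropp \cite{GT}
  by restricting $S$ to a fixed $k$-dimensional subspace. In our problem the range
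  of $Q$ is random, and its dimension is not controlled by $k$.
\end{remark}

\subsection{Matrix concentration}

We use three known inequalities. First, for every real $\theta$ and every fixed
symmetric matrix $H$,
\begin{equation} \label{Lieb}
  \E\tr\exp(H+\theta S)\le\tr\exp\big(H+(e^\theta-1)M\big).
\end{equation}
This consequence of Lieb's concavity theorem is obtained by applying
\cite[Corollary 3.3 and Lemma 5.8]{T12} to each summand in turn.

Second, let $Z$ be a sum of independent centered random matrices with $p$
columns, each of norm at most $B$. If $\|\E ZZ^T\|\le v$ and $\|\E Z^TZ\|\le v$,
then
\begin{equation} \label{Bernstein}
  \P\{\|Z\|\ge t\}\le 8p\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big), \qquad t>0.
\end{equation}
This is Minsker's form of Bernstein's inequality \cite{Mi}, as stated in
\cite[Theorem 7.3.1]{T15}, with the variance bounds $\E ZZ^T$ and $vI_p$. For
$t<\sqrt v+B/3$, which is excluded there, the right side exceeds $1$.

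Third, let $(D_i)$ be symmetric $p\times p$ martingale differences with
$\|D_i\|\le B$. The matrix Freedman inequality \cite[Theorem 1.2]{T11} states that
\begin{equation} \label{Freedman}
  \P\Big\{\exists j:\ \lambda_{\max}\Big(\sum_{i\le j}D_i\Big)\ge t,\
  \Big\|\sum_{i\le j}\E_{i-1}D_i^2\Big\|\le v\Big\}
  \le p\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).
\end{equation}

The next lemma follows by the methods of \cite{HKZ} and \cite[Chapter 7]{T15}. We
include the proof because we need the exact exponents.

\begin{lemma} \label{l: Chernoff}
  (a) If $0<\mu<x$ and $\|M\|\le\mu$, then
  $$
    \P\{\|S\|\ge x\}\le\frac{\tr M}{\mu}\,e^{-h(x,\mu)}.
  $$

  (b) Let $0<x<\nu$ and $L=h(x,\nu)$. There is a number $\vartheta\in(0,\nu/x]$
  such that the inequality $M-\nu\preceq\vartheta(S-x)$ fails with probability at
  most
  $$
    \min\Big\{ne^{-L},\ \frac{\tr M}{x}\cdot\frac{L}{e^L-1-L}\Big\}.
  $$
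\end{lemma}

\begin{proof}
(a) Take $\theta=\log(x/\mu)$. By \eqref{Lieb} and convexity of the exponential,
$\E\tr(e^{\theta S}-I)\le\mu^{-1}(e^{x-\mu}-1)\tr M$. Now use Markov's inequality
and the bound $(e^{x-\mu}-1)/(e^{\theta x}-1)\le e^{x-\mu-\theta x}$, which holds
since $\theta x\ge x-\mu$.

(b) Take $\theta=\log(\nu/x)$, $g=1-e^{-\theta}$ and
$\vartheta=\theta/g\le e^\theta$. Put $Y=gM-\theta S$. Since $g\nu-\theta x=L$, the
inequality in question reads $Y\preceq L$. By \eqref{Lieb}, $\E\tr e^Y\le n$, which
gives the first bound. It also gives
$$
  \E\tr(e^Y-I-Y)\le(\theta-g)\tr M\le(e^\theta-1-\theta)\tr M=\frac Lx\tr M .
$$
The function $e^u-1-u$ is nonnegative, and it increases for $u>0$. So Markov's
inequality yields the second bound.
\end{proof}

For $c>0$, let
$$
  M_c=c+(M-c)_+,\qquad W_c=M_c^{-1/2}(S-M)M_c^{-1/2}.
$$
The vector $z=M_c^{-1/2}y$ satisfies $|z|^2\le1/c$ and $d\,\E zz^T\preceq I$. Hence
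the summands of $W_c$ have norm at most $1/c$, and $\E W_c^2\preceq 1/c$. So
\eqref{Bernstein} shows that, for every fixed orthogonal projection $\Pi$ of rank $p$,
\begin{equation} \label{W}
  \P\{\|W_c\Pi\|\ge t\}\le8p\exp\Big(-\frac{ct^2}{2(1+t/3)}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{t: projections}}

We treat separately the Gaussian range, where $x/\nu$ is close to $1$, and the
Poisson range, where it is not. Both parts rest on the following deterministic
lemma. It exploits a Sylvester equation, as in the work of Davis and Kahan
\cite{DK}, but it needs no spectral gap.

\begin{lemma} \label{l: Sylvester}
  Let $K,S\succeq0$, $\|F\|\le1$, $x>0$ and $Q=\one_{\{S\le x\}}$. Put
  $$
    \beta=\|K^{-1/2}\one_{\{K>x\}}(KF-FS)Q\| .
  $$
  Then for every $\alpha>0$,
  $$
    \|(K-x)_+^{1/2}FQ\|^2\le\beta\sqrt{(1+\alpha)x}+(1+1/\alpha)^2\beta^2 .
  $$
\end{lemma}

\begin{proof}
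Let $X=\one_{\{x<K\le(1+\alpha)x\}}FQ$ and $Y=\one_{\{K>(1+\alpha)x\}}FQ$. Let
$D=(K-x)_+$ and $B=(x-S)_+$. The quantity to be estimated is at most
$\|X^TDX\|+\|K^{1/2}Y\|^2$.

The matrix $DX+XB=KX-XS$ has norm at most $\beta\sqrt{(1+\alpha)x}$. Suppose that
$\zeta=\|X^TDX\|>0$. Choose a unit vector $v$ with $X^TDXv=\zeta v$, and put
$u=DXv$. Then $X^Tu=\zeta v$, so $|u|\ge\zeta$ and
$$
  \ip{u}{(DX+XB)v}=|u|^2+\zeta\ip{v}{Bv}\ge|u|^2 .
$$
Therefore $\zeta\le|u|\le\beta\sqrt{(1+\alpha)x}$.

For the second term, write
$$
  K^{1/2}Y=K^{-1/2}(KY-YS)+K^{-1}(K^{1/2}Y)\,QS,
$$
with the inverses taken on the range of $\one_{\{K>(1+\alpha)x\}}$. Since
$\|QS\|\le x$, we get $\|K^{1/2}Y\|\le\beta+(1+\alpha)^{-1}\|K^{1/2}Y\|$. That is,
$\|K^{1/2}Y\|\le(1+1/\alpha)\beta$.
\end{proof}

Let $\Pi_0=\one_{\{M>x\}}$, and let $V_0$ be its range. We may assume that
$1\le\dim V_0\le k$, since for $V_0=0$ there is nothing to prove. Let $s_0>0$ be a
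small number depending only on $\eta$.

\medskip
{\bf The Gaussian range:} $\nu=(1+s)x$ with $s\le s_0$.
Put $w=\|W_x\Pi_0\|$, and define $\rho$ by $\|(M-x)_+^{1/2}Q\|^2=\rho x$. Then
$$
  \|QMQ\|\le\|M_x^{1/2}Q\|^2\le(1+\rho)x.
$$
Apply Lemma~\ref{l: Sylvester} with $K=M$, $F=I$ and $\alpha=\eta/2$. Here
$\beta=\|\Pi_0W_xM_x^{1/2}Q\|\le w\sqrt{(1+\rho)x}$, so
$$
  \frac{\rho}{1+\rho}\le w\sqrt{1+\eta/2}+(1+2/\eta)^2w^2 .
$$
If $\|QMQ\|>\nu$, then $\rho>s$. Since $(1-\eta/4)\sqrt{1+\eta/2}<1$, this forces
$w\ge(1-\eta/4)s$, provided $s_0$ is small enough. By \eqref{W}, and again for small
$s_0$, the probability of the last event is at most $8k\exp(-(1-\eta)xs^2/2)$. It
remains to note that $h(x,\nu)=x(s-\log(1+s))\le xs^2/2$.

\medskip
{\bf The Poisson range:} $x\le\nu/(1+s_0)$.
Here $c_\eta\nu\le h(x,\nu)\le\nu$. So we may assume that $\nu$ is larger than any
given constant depending on $\eta$, and we can afford to lose a fixed power of
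$\nu$ in the probability. By uniform continuity, there is
$\gamma=\gamma(\eta)\in(0,1/2)$ such that $1-\gamma>1/(1+s_0)$ and
$$
  h\big(\max(x,\gamma\nu),\nu'\big)\ge(1-\eta/2)\,h(x,\nu),
  \qquad\text{where } \nu'=(1-\gamma)\nu .
$$
Replacing $x$ by $\max(x,\gamma\nu)$ preserves the hypothesis on $M$ and can only
increase $\|QMQ\|$. It is thus enough to prove that for $\gamma\nu\le x<\nu'$ and
large $\nu$,
\begin{equation} \label{Poisson}
  \P\{\|QMQ\|>\nu\}\le k\,\nu^{C_\gamma}e^{-h(x,\nu')}.
\end{equation}

We shall construct a nonrandom matrix $F$ of rank at most $k\nu^{C_\gamma}$ that
equals the identity on $V_0$ and almost commutes with $S$. This will let us apply
the Chernoff bound in the range of $F$ only. Put
$$
  z_i=M_\nu^{-1/2}y_i,\qquad \hat S=\sum_{i=1}^d z_iz_i^T=M_\nu^{-1/2}SM_\nu^{-1/2}.
$$
The next lemma is proved in Section~\ref{s: enlarge}.

\begin{lemma} \label{l: enlarge}
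  Let $\omega\in(0,1)$ and $\nu\ge C_\omega$. Every subspace $V$ of dimension
  $p\ge1$ is contained in a nonrandom subspace $V'$ with
  $\dim V'\le(\nu^4+2)p$ such that
  $$
    \P\{\|(I-P_{V'})\hat SP_V\|>\omega\}\le4pe^{-\nu}.
  $$
\end{lemma}

{\em Step 1: the cutoff.}
Let $q$ be a large integer depending only on $\gamma$, and let
$G=(\nu'-M)_+^{1/2}$. Starting from $V_0$, and using Lemma~\ref{l: enlarge} with
$\omega=1/q$, define
$$
  V_{j+1}=V_j'+GV_j,\qquad 0\le j<q .
$$
Then $\dim V_q\le k\nu^{5q}$. Write $\Pi_j=P_{V_j}$ and set
$$
  F=\frac1q\sum_{j=0}^{q-1}\Pi_j .
$$
Averaging nested projections in this way is the device behind quasicentral
approximate units \cite{Ar}. We claim that for every symmetric matrix $H$,
\begin{equation} \label{commutator}
  \|HF-FH\|\le\frac2q\|H\Pi_q\|+4\max_{j<q}\|(I-\Pi_{j+1})H\Pi_j\| .
\end{equation}
Indeed, $H\Pi_j-\Pi_jH=U_j-U_j^T$ with $U_j=(I-\Pi_j)H\Pi_j$. Putting $\Pi_{-1}=0$
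and $\Delta_j=\Pi_j-\Pi_{j-1}$, we have
$$
  U_j=\Delta_{j+1}H\Delta_j+(I-\Pi_{j+1})H\Pi_j+\Delta_{j+1}(I-\Pi_j)H\Pi_{j-1}.
$$
The norm of each of the last two terms is at most the maximum in
\eqref{commutator}. The $\Delta_j$ are mutually orthogonal projections, so
$\|\sum_{j<q}\Delta_{j+1}H\Delta_j\|\le\|H\Pi_q\|$. This proves \eqref{commutator}.

{\em Step 2: the good event.}
Let $c=40\nu$ and $\Pi=\one_{\{M>c\}}$. Consider the conditions
\begin{gather}
  \|W_c\Pi\|\le1/4,\qquad \|W_\nu\Pi_q\|\le2, \label{E1}\\
  \|(I-\Pi_{j+1})\hat S\Pi_j\|\le1/q\quad\text{for } 0\le j<q, \label{E2}\\
  \ip{(M-\nu')u}{u}\le\vartheta\ip{(S-x)u}{u}\quad\text{for all }u\in V_q. \label{E3}
\end{gather}
Here $\vartheta\in(0,1/\gamma]$ comes from Lemma~\ref{l: Chernoff}(b), applied in
the space $V_q$ to the vectors $\Pi_qy_i$. By that lemma, \eqref{E3} fails with
probability at most $e^{-h(x,\nu')}\dim V_q$. By \eqref{W} and
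Lemma~\ref{l: enlarge}, the probability that \eqref{E1} or \eqref{E2} fails is at most
$(16+4q)e^{-\nu}\dim V_q$. The sum of these bounds is at most the right side of
\eqref{Poisson}. From now on we assume \eqref{E1}--\eqref{E3}, and we show that
$\|QMQ\|\le\nu$.

{\em Step 3: $S$ is small on the range of $FQ$.}
We have $cM_c^{-1}\succeq I-\Pi$, and the compression of $M_c^{-1/2}SM_c^{-1/2}$ to
$\ker\Pi$ is positive semidefinite. Discarding this block, we get from \eqref{E1}
$$
  M_c^{-1/2}(S+c)M_c^{-1/2}\succeq I+\Pi W_c+(I-\Pi)W_c\Pi\succeq\tfrac12 .
$$
Thus $M_\nu\preceq M_c\preceq2(S+40\nu)$, and therefore
\begin{equation} \label{apriori}
  \|M_\nu^{1/2}Q\|^2\le82\nu,\qquad
  \|M_\nu^{1/2}S^{-1/2}\one_{\{S>x\}}\|^2\le82/\gamma .
\end{equation}
Next, $\|\hat S\Pi_q\|\le3$ by \eqref{E1}. So \eqref{commutator} and \eqref{E2} give
$\|\hat SF-F\hat S\|\le10/q$. The matrices $F$ and $M_\nu$ commute: both preserve
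$V_0$ and $V_0^\perp$, the first is the identity on $V_0$, and the second is scalar
on $V_0^\perp$. Hence
$$
  SF-FS=M_\nu^{1/2}(\hat SF-F\hat S)M_\nu^{1/2}.
$$
Apply Lemma~\ref{l: Sylvester} with $K=S$ and $\alpha=1$. By \eqref{apriori} we have
$\beta\le820\,q^{-1}\sqrt{\nu/\gamma}$. Consequently, every unit vector $v$ in the
range of $Q$ satisfies
$$
  \ip{(S-x)Fv}{Fv}\le\|(S-x)_+^{1/2}FQ\|^2\le C_\gamma\nu/q .
$$
Since $Fv\in V_q$, condition \eqref{E3} yields
\begin{equation} \label{Fv}
  \ip{(M-\nu')Fv}{Fv}\le C_\gamma\nu/q .
\end{equation}

{\em Step 4: removing the cutoff.}
Since $GV_j\subset V_{j+1}$ and $\|G\|\le\sqrt\nu$, inequality \eqref{commutator}
gives $\|GF-FG\|\le2\sqrt\nu/q$. Hence $|GFv|\le|Gv|+2\sqrt\nu/q$, and so
$|GFv|^2\le|Gv|^2+4\nu/q$. Also, $(M-\nu')_+F=(M-\nu')_+$, because $\nu'>x$.
Writing $M-\nu'=(M-\nu')_+-G^2$ and using \eqref{Fv}, we conclude that
$$
  \ip{(M-\nu')v}{v}\le\ip{(M-\nu')Fv}{Fv}+4\nu/q\le(C_\gamma+4)\nu/q .
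$$
The constant here does not depend on $q$. Choosing $q\ge(C_\gamma+4)/\gamma$, we
obtain $\ip{Mv}{v}\le\nu$. This proves \eqref{Poisson} and the theorem. \qed

\subsection{Proof of Lemma \ref{l: enlarge}} \label{s: enlarge}

Recall that $|z_i|^2\le1/\nu$ and $\E\hat S\preceq I$. Put $a_i=P_Vz_i$, so that
$\sum_i\E|a_i|^2\le p$. Call an index $i$ {\em heavy} if $|a_i|>\nu^{-2}$, and
{\em light} otherwise. Let
$$
  \Sigma_1=\E\sum_{i\text{ heavy}}z_iz_i^T,\qquad
  \Sigma_2=\E\sum_{i\text{ light}}z_iz_i^T .
$$
The expected number of heavy indices is at most $\nu^4p$, so
$\tr\Sigma_1\le\nu^3p$. The range $U$ of $\one_{\{\Sigma_1>1/\nu\}}$ therefore has
dimension at most $\nu^4p$. We take
$$
  V'=V+\Sigma_2V+U .
$$
With $b_i=(I-P_{V'})z_i$, we have to estimate the norm of $\sum_ib_ia_i^T$. We
shall exclude four events, each of probability at most $pe^{-\nu}$.

Apply Lemma~\ref{l: Chernoff}(a) to the vectors $\sqrt\nu\,a_i$ with $\mu=\nu$. Since
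$h(3,1)>1$, outside the first exceptional event we have
\begin{equation} \label{aa}
  \Big\|\sum_i a_ia_i^T\Big\|\le3 .
\end{equation}

{\em Heavy indices.}
Apply Lemma~\ref{l: Chernoff}(a) to the vectors
$\sqrt\nu\,b_i\one_{\{i\text{ heavy}\}}$. By the choice of $U$ we can take $\mu=1$, so
$$
  \P\Big\{\Big\|\sum_{i\text{ heavy}}b_ib_i^T\Big\|\ge\frac{\omega^2}{12}\Big\}
  \le\nu^4p\,e^{-h(\omega^2\nu/12,\,1)}\le pe^{-\nu}
$$
for large $\nu$. Outside this second event, \eqref{aa} and the Cauchy--Schwarz
inequality give $\|\sum_{i\text{ heavy}}b_ia_i^T\|\le\omega/2$.

{\em Light indices.}
From now on, set $a_i=b_i=0$ for heavy $i$. The pairs $(a_i,b_i)$ remain
independent and identically distributed, $|a_i|\le\nu^{-2}$, and \eqref{aa} persists.
Moreover $\E\,b_ia_i^T=0$, because $\Sigma_2V\subset V'$. Put
$X_j=\sum_{i\le j}b_ia_i^T$ and $w_j=X_{j-1}^Tb_j$. Then
\begin{equation} \label{square}
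  X_j^TX_j=\sum_{i\le j}|b_i|^2a_ia_i^T+\sum_{i\le j}(a_iw_i^T+w_ia_i^T).
\end{equation}
The first sum has norm at most $3/\nu$ by \eqref{aa}. To handle the second, let
$\chi_i$ be the indicator of the event $\|X_{i-1}\|\le1$, and let
$$
  D_i=\chi_i(a_iw_i^T+w_ia_i^T).
$$
These are martingale differences acting on $V$. Since $\chi_i|w_i|\le1$, we have
$\|D_i\|\le2\nu^{-2}$. Also,
$D_i^2\preceq2\chi_i(|a_i|^2w_iw_i^T+|w_i|^2a_ia_i^T)$. Using
$\E\,a_ia_i^T\preceq I/d$ and $\E\,b_ib_i^T\preceq I/d$, we obtain
$$
  \Big\|\sum_i\E_{i-1}D_i^2\Big\|\le2(\nu^{-4}+\nu^{-2}+\Gamma),
  \qquad\Gamma=\sum_i\E_{i-1}\big(|a_i|^2\one_{\{|w_i|>1/\nu\}}\big).
$$

Conditionally on $z_j$, the vector $w_j=\sum_{i<j}\ip{b_i}{b_j}a_i$ is a sum of
independent centered vectors of length at most $\nu^{-3}$. Its expected squared
length is at most $\nu^{-4}|b_j|^2\le\nu^{-5}$. So \eqref{Bernstein}, for matrices
with one column, gives $\P\{|w_j|>1/\nu\mid z_j\}\le8e^{-\nu^2}$ when $\nu\ge6$. Hence
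$\E\Gamma\le8pe^{-\nu^2}$. By Markov's inequality, $\Gamma\le\nu^{-2}$ outside a third
exceptional event.

Now use \eqref{Freedman} with $v=6\nu^{-2}$, $B=2\nu^{-2}$ and $t=\omega^2/8$. Its
right side is at most $p\exp(-c_\omega\nu^2)\le pe^{-\nu}$. Excluding this fourth
event, we have $\sum_{i\le j}D_i\preceq\omega^2/8$ for all $j$.

It follows by induction that $\|X_j\|\le\omega/2$ for all $j$. Indeed, if this holds
for the indices below $j$, then $\chi_1=\cdots=\chi_j=1$, and \eqref{square} gives
$\|X_j\|^2\le3/\nu+\omega^2/8\le\omega^2/4$. Adding the heavy and the light parts
proves the lemma. \qed

\section{Low rank approximations}

In this section we deduce the upper bounds stated in the introduction, and then
prove the matching lower bound.

\subsection{The exponent $J_\kappa$}

The function $h(\xi,\tau^2)-\kappa h(\xi,\s^2)$ is strictly decreasing in
$\xi\in[\s^2,\tau^2]$. It is positive at the left endpoint and nonpositive at the
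right one. So $J_\kappa(\s,\tau)$ is well defined, positive and continuous in
$(\kappa,\s,\tau)$.

\begin{lemma} \label{l: J}
  (a) As $\tau/\s\to1$, uniformly in $\kappa\in[0,1]$,
  $$
    \frac{J_\kappa(\s,\tau)}{(\tau-\s)^2}\to\frac2{(1+\sqrt\kappa)^2}.
  $$

  (b) The function $t\mapsto J_\kappa(\s+t,\tau+t)$ is nonincreasing for $t\ge0$.
\end{lemma}

\begin{proof}
(a) We have $h(x,y)=(2+o(1))(\sqrt x-\sqrt y)^2$ as $x/y\to1$. Hence
$\sqrt{J_\kappa}+\sqrt{\kappa J_\kappa}=(\sqrt2+o(1))(\tau-\s)$.

(b) By continuity we may assume that $\kappa>0$. For $s\in[0,1]$, put
$g_s=\s^{2-2s}\tau^{2s}$ and $H_s=(1-s)\s^2+s\tau^2-g_s\ge0$. With $\xi$ as in
\eqref{J},
$$
  (1-s+\kappa s)J_\kappa=(1-s)h(\xi,\s^2)+s\,h(\xi,\tau^2)=H_s+h(\xi,g_s).
$$
Since $g_s=\xi$ for some $s$, it follows that $J_\kappa=\max_sH_s/(1-s+\kappa s)$.
Let $s\ge1/2$, and write $p=2s-1$ and $u=\log(\tau/\s)$. Then
$$
  H_s-H_{1-s}=2\s\tau(p\sinh u-\sinh pu)\ge0 .
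$$
The denominator $1-s+\kappa s$ is nonincreasing in $s$, so the maximum can be
restricted to $s\ge1/2$. For such $s$,
$$
  (\partial_\s+\partial_\tau)H_s
  =(\s+\tau)\Big[1+p\tanh\frac u2-e^{pu}\Big(1-p\tanh\frac u2\Big)\Big]\le0,
$$
because $p\tanh(u/2)\le\tanh(pu/2)$ by concavity. This proves (b).
\end{proof}

Letting $t\to\infty$ in (b) and using (a), we get
\begin{equation} \label{J lower}
  J_\kappa(\s,\tau)\ge\frac{2(\tau-\s)^2}{(1+\sqrt\kappa)^2}.
\end{equation}
Together with (a), this proves part (iii) of Theorem~\ref{t: main}. We also see that
\begin{equation} \label{continuous}
  (\e,\kappa)\mapsto\e^{-2}J_\kappa(1-\e,1)
\end{equation}
extends to a positive continuous function on $[0,1)\times[0,1]$.

\subsection{Proof of Theorem \ref{t: main}(i)}

We may assume that $\|A\|=1$ and $k<n$. Let $y_1,\ldots,y_d$ be the rows of
$\tilde A$. In the notation of Section~\ref{s: projections},
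\begin{equation} \label{setup}
  S=\tilde A^T\tilde A,\qquad M=\lambda A^TA,\qquad\lambda=d/\|A\|_F^2,\qquad\tr M=d .
\end{equation}
For $0<\mu<x$, let $\mathcal E(\mu,x)$ be the event that the compression of $S$ to
the range of $\one_{\{M\le\mu\}}$ has norm at most $x$. By Lemma~\ref{l: Chernoff}(a),
\begin{equation} \label{tail}
  \P\big(\mathcal E(\mu,x)^c\big)\le(d/\mu)\,e^{-h(x,\mu)}.
\end{equation}
If $\mu\ge\lambda\s_{k+1}(A)^2$, this range has codimension at most $k$. In that
case the min-max principle shows that on $\mathcal E(\mu,x)$ the $(k+1)$-st
eigenvalue of $S$ is at most $x$, and so
\begin{equation} \label{kernel}
  I-P_k\preceq\one_{\{S\le x\}} .
\end{equation}

Let $\gamma\in(0,1)$ be small, depending only on $\e_0$ and $\eta$. Put
$$
  \s=\s_{k+1}(A)+\gamma\e,\qquad\tau=\s_{k+1}(A)+\e,\qquad\kappa'=\max(\kappa,\gamma).
$$
If $\tau\ge1$, then \eqref{goal} is trivial. Otherwise, Lemma~\ref{l: J}(b) and the
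uniform continuity of \eqref{continuous} on $[0,\e_0]\times[0,1]$ give
$$
  J_{\kappa'}(\s,\tau)\ge J_{\kappa'}\big(1-(1-\gamma)\e,1\big)
  \ge(1-\eta/4)J_\kappa(1-\e,1).
$$
Let $\xi$ be the point that defines $J_{\kappa'}(\s,\tau)$, and set
$\mu=\lambda\s^2$, $x=\lambda\xi$, $\nu=\lambda\tau^2$. Since
$\lambda\ge(1+\eta)d_*/r$,
$$
  h(x,\mu)\ge(1+\eta/2)\log R,\qquad h(x,\nu)\ge(1+\eta/2)\kappa'\log R .
$$

We have $d/\mu\le R/\gamma^2$. So by \eqref{tail}, inequality \eqref{kernel} fails
with probability at most $\gamma^{-2}R^{-\eta/2}$. Next, $M$ has at most
$k\le R^{\kappa'}$ eigenvalues above $x$. Theorem~\ref{t: projections}, with $\eta/6$
in place of $\eta$, shows that $Q=\one_{\{S\le x\}}$ satisfies $\|QMQ\|\le\nu$ except
with probability $C_\eta R^{-\gamma\eta/4}$. When both good events hold,
$$
  \lambda\|A-AP_k\|^2=\|(I-P_k)M(I-P_k)\|\le\|QMQ\|\le\lambda\tau^2,
$$
which is \eqref{goal}. \qed

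\subsection{Proof of Theorem \ref{t: all}}

We keep the notation \eqref{setup}. Let $u=\sqrt{2\log(d/\delta)}$, $t=u+2$ and
$L=t^2/2\ge2$. For every integer $\ell\ge1$, inequality \eqref{J lower} with
$\kappa=1$ provides a point $x_\ell$ between $\mu_\ell=\ell^2$ and
$\nu_\ell=(\ell+t)^2$ such that $h(x_\ell,\mu_\ell)=h(x_\ell,\nu_\ell)\ge L$.

We require, for all $\ell$, the event $\mathcal E(\mu_\ell,x_\ell)$ and the inequality
$M-\nu_\ell\preceq\vartheta_\ell(S-x_\ell)$ of Lemma~\ref{l: Chernoff}(b). The function
$L/(e^L-1-L)$ is decreasing, so the total probability of failure is at most
$$
  \sum_{\ell\ge1}\frac d{\ell^2}\Big(e^{-L}+\frac L{e^L-1-L}\Big)
  \le\frac{\pi^2}6\cdot2.2\,dLe^{-L}<\delta .
$$
In the last step we used $dLe^{-L}=\frac\delta2(u+2)^2e^{-2u-2}\le2e^{-2}\delta$.

Given $k<n$, take $\ell=\lfloor\sqrt\lambda\,\s_{k+1}(A)\rfloor+1$. By \eqref{kernel},
every unit vector $v\in\ker P_k$ has $\ip{Sv}{v}\le x_\ell$, and hence
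$\ip{Mv}{v}\le\nu_\ell$. Therefore
$$
  \sqrt\lambda\,\|A-AP_k\|\le\ell+t\le\sqrt\lambda\,\s_{k+1}(A)+u+3 .
$$
Dividing by $\sqrt\lambda$ gives the result. \qed

\subsection{Proof of Corollary \ref{c: span}}

Let $\|A\|=1$ and $\tau=\s_{k+1}(A)+\e$. Apply Theorem~\ref{t: projections} with
$x=\lambda\s_{k+1}(A)^2$, $\nu=\lambda\tau^2$, and $\eta/(1+\eta)$ in place of $\eta$.
By \eqref{h}, $h(x,\nu)\ge d\e^2/r$. So with probability at least $1-\delta$, the
quadratic form $|Av|^2-\tau^2|v|^2$ is nonpositive on the range of $Q$, and in
particular on $\ker\tilde A$.

Extend $\ker\tilde A$ to a maximal subspace $U$ on which this form is nonpositive.
By the law of inertia, the codimension of $U$ equals the number of positive
eigenvalues of the form, which is at most $k$. Then $U^\perp$ is the required
subspace. \qed

\subsection{Optimality of the sample complexity}

It remains to prove part (ii) of Theorem~\ref{t: main}. We hide $k-1$ larger
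singular values among many smaller ones. With too few rows, one of the larger ones
cannot be told apart from many of the smaller ones.

It suffices to work along a subsequence on which $\e\to\e_*$ and
$\kappa\to\kappa_*$. Below, ``with high probability'' means with probability
$1-o(1)$. Enlarging the range of $P$ does not increase the error, so we assume that
the algorithm returns a projection of rank exactly $k$.

\medskip
{\em Step 1: the matrix.}
Fix a small $\gamma\in(0,1/2)$. Put $\tau=1$ if $\e_*>0$, and $\tau=\e/\gamma$ if
$\e_*=0$. Put $\s=\tau-(1+\gamma)\e$. By continuity in the first case, and by
Lemma~\ref{l: J}(a) in the second, we can choose $\gamma$ so that eventually
$0<\s<\tau\le1$ and
\begin{equation} \label{J upper}
  J_\kappa(\s,\tau)\le(1+\eta/4)J_\kappa(1-\e,1).
\end{equation}
The numbers $\s$, $\tau$ and $J_\kappa(\s,\tau)^{1/2}$ are all of order $\e$.

Let $T$ be a uniformly random subset of $\{1,\ldots,n\}$ of size $k-1$. Let $\Lambda$
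be the diagonal matrix, indexed by $\{0,\ldots,n\}$, with entries
$$
  \Lambda_0=1,\qquad\Lambda_j=\tau^2\ \text{ for } j\in T,\qquad
  \Lambda_j=\s^2\ \text{ otherwise}.
$$
We take the largest $n$ for which $\tr\Lambda<r$. Since $r\ge2$ and $k\e^2=o(r)$, the
number $n$ is of order $R$, and $\tr\Lambda\sim r$.

Given $T$, let $A$ have $m$ independent rows, each equal to
$(\tr\Lambda/m)^{1/2}e_j$ with probability $\Lambda_j/\tr\Lambda$. Here
$e_0,\ldots,e_n$ are the coordinate vectors. The lengths of the rows carry no
information about $T$. By the law of large numbers, we can take $m$ so large that,
with high probability, $A$ has numerical rank at most $r$ and
$\|A^TA-\Lambda\|=o(\e^2)$. By averaging, it is enough to show that the algorithm
succeeds on this random matrix with probability $o(1)$.

\medskip
{\em Step 2: what success implies.}
Let $E$ be the span of $e_0$ and the $e_j$ with $j\in T$. Then $\dim E=k$ and
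$\Lambda\succeq\s^2+(\tau^2-\s^2)P_E$. On the event from Step 1, \eqref{goal} implies
$\|(I-P)\Lambda(I-P)\|\le(\s+\e)^2+o(\e^2)$, and hence
$$
  \|P_E(I-P)\|^2\le\frac{(\s+\e)^2-\s^2}{\tau^2-\s^2}+o(1)
  \le\frac1{1+\gamma}+o(1)\le1-\frac\gamma2 .
$$
Orthogonal projections of equal rank satisfy $\|P_E(I-P)\|=\|(I-P_E)P\|$. Thus
success implies
\begin{equation} \label{overlap}
  |P_Eu|^2\ge\gamma/2\qquad\text{for every unit vector $u$ in the range of $P$.}
\end{equation}

\medskip
{\em Step 3: Poisson counts.}
Given $T$, the distinct rows that the algorithm reads are independent and
identically distributed, however it selects them. Put
$$
  \lambda=(1-\eta/2)\,\frac{\log R}{J_\kappa(\s,\tau)} .
$$
By \eqref{J upper}, $\lambda\tr\Lambda\ge(1-3\eta/4-o(1))d_*$. A Poisson variable with
this mean exceeds $(1-\eta)d_*$ with high probability. So, at a cost $o(1)$ in
probability, we may answer the queries from a sample of such Poisson size.

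Let $N_j$ be the number of rows in this sample that are proportional to $e_j$. Given
$T$, the $N_j$ are independent Poisson variables with means $\lambda\Lambda_j$. Given
the counts, the order of the sample is uniformly random. Hence $P$ and $T$ are
conditionally independent given the counts.

Let $\xi$ be the point that defines $J_\kappa(\s,\tau)$, and put $\mu=\lambda\s^2$,
$x=\lambda\xi$, $\nu=\lambda\tau^2$. These three numbers are of order $\log R$, and
$$
  h(x,\mu)=(1-\eta/2)\log R,\qquad h(x,\nu)=(1-\eta/2)\log k .
$$
Choose a constant $\alpha>0$ so small that $h((1+\alpha)x,\mu)\le(1-\eta/4)\log R$.
Let $\mathcal W$ be the set of integers in $[\mu,(1+\alpha)x]$. We claim that with high
probability
\begin{enumerate}
\item[(a)] every $\ell\in\mathcal W$ equals $N_j$ for at least $R^{\eta/8}$ indices
  $j\in\{1,\ldots,n\}\setminus T$;
\item[(b)] $N_j\in\mathcal W$ for some $j\in T$.
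\end{enumerate}

By Stirling's formula, a Poisson variable with mean $y$ takes the value $\ell\ge1$
with probability at least $e^{-h(\ell,y)}/(e\sqrt\ell)$. So for each
$\ell\in\mathcal W$, the number of indices in (a) is binomial with mean at least
$R^{\eta/4-o(1)}$. Chebyshev's inequality and a union bound over the $O(\log R)$
values of $\ell$ give (a).

If $\kappa_*>0$, then each $j\in T$ independently has
$N_j=\lceil x\rceil\in\mathcal W$ with probability at least $k^{-1+\eta/2-o(1)}$. This
gives (b). If $\kappa_*=0$, then $h(x,\nu)=o(\nu)$, so $x/\nu\to1$, while $\mu/\nu$
stays bounded away from $1$. By Chebyshev's inequality, a Poisson variable with mean
$\nu$ then lies in $\mathcal W$ with high probability, and (b) follows again.

\medskip
{\em Step 4: one coordinate stays hidden.}
When (b) holds, pick $i$ uniformly from $\{j\in T:N_j\in\mathcal W\}$, and put
$T_0=T\setminus\{i\}$ and $\ell=N_i$. Condition on the counts, on $P$, on $T_0$ and on
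$\ell$. Then $i$ is uniformly distributed on
$$
  \mathcal U=\big\{j\in\{1,\ldots,n\}\setminus T_0:\ N_j=\ell\big\}.
$$
Indeed, all the sets $T_0\cup\{j\}$ with $j\in\mathcal U$ have the same likelihood,
and the chance of picking $j$ from $T_0\cup\{j\}$ is the same for all of them.

The range of $P$ has dimension $k$. So it contains a unit vector $u$, determined by
$P$ and $T_0$, that vanishes on the $k-1$ coordinates in $T_0\cup\{0\}$. For this
vector, \eqref{overlap} says that $u_i^2\ge\gamma/2$. At most $2/\gamma$ coordinates of
$u$ are so large. Therefore the conditional probability of \eqref{overlap} is at most
$2/(\gamma|\mathcal U|)$. By (a), $|\mathcal U|\ge R^{\eta/8}$ with high probability.
Hence the algorithm succeeds with probability $o(1)$, and the proof of
Theorem~\ref{t: main} is complete. \qed

\end{document}
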